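# A non-Hilbertian norm with a uniform-over-dimension central limit theorem on centered balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear factor model, the Euclidean norm of a centered sample mean has a Gaussian approximation that is valid uniformly over the dimension. We study how far this extends to other norms. The observations are linear images of vectors with i.i.d. standardized coordinates having a finite fourth moment. The Kolmogorov error is required to vanish uniformly over the dimension $p$ and the linear map. We construct a norm on sequences that has this property although the Banach–Mazur distance $D_p$ of its restriction to $\mathbb R^p$ from Euclidean space tends to infinity. Conversely, the property forces $\log D_p=O((\log^*p)^2)$, and it forces $D_p$ to be bounded for permutation-invariant norms. Consequences are derived for the size of two-sample location tests calibrated with the true covariance. All results concern null distributions.

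## 1. Introduction

Many location tests reject when a norm of a sample mean is large, with a critical value taken from a Gaussian vector of the same covariance (see, e.g., [1, 20]). This calibration is usually justified under a condition linking the dimension $p$ to the sample size $n$. Chowdhury, Dutta and Genton [7] proposed to require instead that the error vanish uniformly over $p$. They studied statistics built from the Euclidean norm, and this work was continued in [12]. The last section of [7] asks which other tests can be implemented uniformly over the dimension. We study this question when the Euclidean norm is replaced by an arbitrary one.

In the linear factor model, the Euclidean case follows from invariance principles for polynomials [18, 15] and the anti-concentration inequality of [4]. Recent work on Euclidean balls includes [6, 16]. For the maximum norm, the dimension may be very large, but it enters the error bound [5]. In general Banach spaces, rates are known for a fixed distribution under smoothness and variance conditions [10]. The rate can be arbitrarily slow even for a smooth norm close to the Hilbert norm [17].

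One might expect that a norm with a uniform approximation must at least be equivalent to a Euclidean norm, with constants free of $p$. Our main result, Theorem 5, shows that this is false for the null distribution in the factor model with finite fourth moment. It gives a Banach space, not isomorphic to a Hilbert space, in which the approximation holds uniformly over all dimensions and covariances. We know of no earlier example.

Theorem 7 shows that little more is possible. If the approximation is uniform, the distance from Euclidean space grows more slowly than every fixed iterate of the logarithm. It is bounded if the norm is invariant under permutations of the variables. When these conclusions fail, the worst-case Kolmogorov error equals one at every sample size, for one fixed light-tailed distribution of the factors.

This pair of results is modeled on the work of Johnson and Naor [11], who found the same pattern for the Johnson–Lindenstrauss lemma. Their example is a convexified Tsirelson space [19, 8], and our construction starts from a recursion of the same kind. Their property is preserved under equivalent renorming, while ours is not. The main work here is therefore to build one particular norm whose square is approximated by a quadratic form, with an error smaller than the fluctuations of that form.

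The definitions, the construction and the theorems are in Section 2. Location tests are treated in Section 3, and limitations are discussed in Section 4. All proofs are in the Appendix.

## 2. Main theoretical results

We write $|x|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Products and powers of vectors are taken coordinatewise. The letter $C$ denotes an absolute constant that may change between occurrences.

### 2.1. Definitions

Suppose a norm $\|\cdot\|$ is given on each $\mathbb R^p$. Its Banach–Mazur distance $D_p$ from Euclidean space is the least $D$ such that $|Bx|\le\|x\|\le D|Bx|$ for some matrix $B$ and all $x$.

Let $\nu$ be a distribution on $\mathbb R$ with mean 0, variance 1 and finite fourth moment. Let $Z_i=\Gamma z_i$ for $i=1,\dots,n$, where $\Gamma$ is a nonzero $p\times N$ matrix and all coordinates of the $z_i$ are independent with distribution $\nu$. Then $\sqrt n\,\bar Z=\Gamma\xi$, where $\xi$ has i.i.d. standardized coordinates. For a standard Gaussian vector $g$ in $\mathbb R^N$, put
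$$
\Delta_{n,p}(\nu)=\sup_{N,\Gamma}\ \sup_t\ \big|\mathrm P(\|\Gamma\xi\|\le t)-\mathrm P(\|\Gamma g\|\le t)\big| .
$$

**Definition 1.** The norms have *property (U)* if $\lim_{n\to\infty}\sup_p\Delta_{n,p}(\nu)=0$ for every such $\nu$.

Under (U), for any sequence $\Gamma_p$, the p-value computed from $\|\Gamma_pg\|$ converges to the uniform distribution uniformly-over-$p$ in the sense of [7].

Bounded distance does not imply (U). Let $\nu_0$ be the equal mixture of $N(0,2)$ and the point mass at 0, and consider $\|x\|=|x|+p^{-1/2}\sum_i|x_i|$, for which $D_p\le2$. Under $\nu_0$, Jensen's inequality gives $\mathrm E|\xi_1|<\mathrm E|g_1|$. Taking $\Gamma=I$ and applying the law of large numbers, we get $\sup_p\Delta_{n,p}(\nu_0)=1$ for every $n$.

### 2.2. A non-Hilbertian norm with property (U)

Fix a positive integer $L$, and put
$$
J=2^L,\qquad \epsilon_L=L^{-1/3},\qquad \theta_m=(4J^2m^5)^{-1}\quad(m\ge1).
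$$
For a finitely supported sequence $w\ge0$, write $U=\sum_iw_i$, $U_m=\sum_{i\le m}w_i$ and $t_m=U_m/U$. Define subsets of $[0,1]^{\mathbb N}$ by
$$
\mathcal A_0=\Big\{a:\sum_ia_i\le1\Big\},\qquad
\mathcal A_{j+1}=\operatorname{conv}\Big\{\big(a_i^{\theta_m}\mathbb I(i\ge m)\big)_i:\ a\in\mathcal A_j,\ m\ge1\Big\},
$$
and let
$$
H_m(w)=U_{m-1}+\frac1J\sum_{j=0}^{J-1}\max_{a\in\mathcal A_j}\sum_{i\ge m}a_i^{\theta_m}w_i .
$$
The recursion is of Tsirelson type, and taking powers corresponds to Calderón's product [3] with $\ell_1$. The first lemma shows that each $H_m$ is locally almost linear, although $H_1$ is far from linear globally.

**Lemma 2.**

(a) *We have $\max_iw_i\le H_1\le H_2\le\dots\le U$ and $H_{m+1}-H_1\le U/J+U_m$.*

(b) *For every $\bar w\in[0,\infty)^p$ and $m\ge1$, there is $f_m\in[0,1]^p$, with $f_{m,i}=1$ for $i<m$, such that*
$$
0\le H_m(w)-\langle f_m,w\rangle\le\theta_m\sum_i\frac{(w_i-\bar w_i)^2}{\bar w_i}\qquad\text{for all }w\in[0,\infty)^p .
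$$
*Here $0/0=0$, and $c/0=\infty$ for $c>0$.*

(c) *There is a finitely supported probability vector $w^*$ with $H_1(w^*)\le1/L$.*

Choose $p_L\ge2$ so that $w^*\in\mathbb R^{p_L}$. For $k\in\mathcal K=\{2,4,8,\dots,J\}$, set $F_k(0)=0$ and
$$
F_k(w)=\sum_m\phi_mH_m(w),\qquad \phi_m=(1-t_{m-1})^k-(1-t_m)^k .
$$
Thus $F_k(w)$ is the mean of $H_m(w)$ when $m$ is the smallest of $k$ independent indices drawn from $w/U$. On $\mathbb R^{p_L}$, define
$$
\|x\|_{(L)}^2=\frac1L\sum_{k\in\mathcal K}F_k(x^2)+2\epsilon_L|x|^2 .
$$
In the next two lemmas, $L_0$ is a sufficiently large absolute integer.

**Lemma 3.** *For $L\ge L_0$, the function $\|x\|_{(L)}^2-\epsilon_L|x|^2$ is convex, and $\|\cdot\|_{(L)}$ is a norm with $\|x\|_{(L)}^2\le3|x|^2$. Its distance from Euclidean space is at least $(5\epsilon_L)^{-1/2}$.*

Call a centered random vector $X$ with covariance $\Sigma$ *regular* if
$$
\operatorname{Var}\langle b,X^2\rangle\le3\sum_{i,j}b_ib_j\Sigma_{ij}^2\qquad\text{for all real vectors }b. \tag{1}
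$$
For a symmetric matrix $B$, we have $\operatorname{Var}(\xi^\top B\xi)=2\|B\|_F^2+(\mathrm E\xi_1^4-3)\sum_jB_{jj}^2$. Hence $\Gamma\xi$ is regular whenever $\mathrm E\xi_1^4\le4$.

**Lemma 4.** *Let $L\ge L_0$. For every covariance matrix $\Sigma$ on $\mathbb R^{p_L}$, there is $b\in[\epsilon_L,\infty)^{p_L}$ such that every regular $X$ with covariance $\Sigma$ satisfies*
$$
\mathrm E\Big|\,\|X\|_{(L)}^2-\langle b,X^2\rangle\Big|\le C\|\Sigma\|_F/L .
$$

For Gaussian $X$, the quadratic form has standard deviation at least $L^{-1/3}\|\Sigma\|_F$, which is much larger than the error. The reason is that $H_m$ receives weight at most $kX_m^2/|X|^2$, while a centered Gaussian coordinate makes $|X|^2$ fluctuate by at least its variance. So the nonlinearity of $H_m$ enters only together with a fluctuation that dominates it.

Now split a finitely supported sequence $x$ into consecutive blocks $x_{(j)}$ of lengths $p_{L_j}$, where $L_j=8^jL_0$, and define
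$$
\|x\|^2=\sum_{j\ge1}\|x_{(j)}\|_{(L_j)}^2. \tag{2}
$$

**Theorem 5.** *The norm (2) is invariant under sign changes of the coordinates. Its restrictions to $\mathbb R^p$ have property (U), and $D_p\to\infty$. In particular, its completion is not isomorphic to a Hilbert space.*

### 2.3. Limits on norms with property (U)

We return to arbitrary norms, with no relation assumed between different dimensions. For a matrix $\Gamma$ with columns $x_j$, put
$$
\ell(\Gamma)=\mathrm E\|\Gamma g\|,\qquad \sigma(\Gamma)=\max_{|v|=1}\|\Gamma v\|,\qquad \rho(\Gamma)=\Big(\sum_j\|x_j\|^2\Big)^{1/2}.
$$
We need only the following consequence of (U):
$$
\sup_p\Delta_{n,p}(\nu_0)<1\quad\text{for some }n. \tag{3}
$$

**Lemma 6.** *Under (3), there are $A,q\ge2$ such that the following hold for all $p$ and $\Gamma$.*

(a) *For every $\delta>0$, there is an orthogonal projection $P$ of rank at most $(A/\delta)^q$ with $\sigma(\Gamma(I-P))\le\delta\,\ell(\Gamma)$.*

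(b) *If $\Gamma$ has rank at most $R$, where $R\ge1$, then*
$$
\ell(\Gamma)\le A\{\rho(\Gamma)+\sigma(\Gamma)\log 2R\},\qquad
\rho(\Gamma)\le A\{\ell(\Gamma)+\sigma(\Gamma)\log 2R\}.
$$

Let $\log^*p$ be the least $k\ge1$ for which the $k$-fold iterated logarithm of $p$ is at most 1.

**Theorem 7.** *Suppose the norms satisfy (3), as they do under (U).*

(a) *Then $\log D_p=O((\log^*p)^2)$.*

(b) *If each norm is invariant under permutations of the coordinates, then $\sup_pD_p<\infty$.*

By Theorem 5, the bound in (a) cannot be replaced by $O(1)$. Nor can permutations be replaced by sign changes in (b).

## 3. Two-sample location tests

Let $Y_{k,i}=a_k+\Gamma z_{k,i}$ for $i=1,\dots,n_k$ and $k=1,2$, with factors as in Section 2.1 and $n=n_1+n_2$. For the kernel $h(x,y)=x-y$, the statistic of [7], computed with a general norm, is
$$
S_{n,p}=\frac{n_1n_2}{n}\|\bar Y_1-\bar Y_2\|^2 .
$$
Fix $0<\alpha<1$. Consider the test that rejects $a_1=a_2$ when $S_{n,p}$ exceeds the $(1-\alpha)$-quantile of $\|\Gamma g\|^2$.

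**Corollary 8.**

(a) *For the norm (2) and every $\nu$ as in Section 2.1, the size tends to $\alpha$ as $\min(n_1,n_2)\to\infty$, uniformly over $p$ and $\Gamma$.*

(b) *Suppose that $\log D_p/(\log^*p)^2$ is unbounded, or that the norms are permutation invariant and $D_p$ is unbounded. Let $\nu=\nu_0$. Then, for every $n_1=n_2$ and every $\eta>0$, there are $p$ and $\Gamma$ for which the size is below $\eta$ or above $1-\eta$.*

## 4. Concluding remarks

Uniform Gaussian approximation of the null distribution does not force a norm to be uniformly equivalent to a Euclidean one, but it allows only an extremely slow departure. We have not determined the exact largest growth of $D_p$. The recursion in Lemma 2(c) produces enormous dimensions, so the norm (2) marks a theoretical boundary and is not meant for data analysis.

Centering is essential in the proof of Lemma 4, and we make no claim about power. We have not treated estimated covariances or the spatial sign kernel. The negative results concern Gaussian critical values and do not apply to permutation tests.

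## Appendix: Proofs of mathematical results

**Proof of Lemma 2.** By induction, each $\mathcal A_j$ contains the unit vectors $e_i$, and its projection on $\mathbb R^p$ is compact and convex. Let $B_j(w)=\max_{a\in\mathcal A_j}\langle a,w\rangle$.

(a) The first chain of inequalities holds because $e_i\in\mathcal A_j$ and $\theta_m$ decreases. Since $a_i\le a_i^{\theta_1}$, we also have $B_j\le B_{j+1}\le U$ and
$$
\frac1J\sum_{j=0}^{J-1}B_j\le H_1,\qquad H_m\le U_{m-1}+\frac1J\sum_{j=1}^{J}B_j .
$$
Subtraction proves (a). We also obtain $H_1\le B_J$.

(b) Fix $j$ and write $\theta=\theta_m$. Let $\bar a\in\mathcal A_j$ maximize $\sum_{i\ge m}a_i^\theta\bar w_i$. Put $f_i=\bar a_i^\theta$ for $i\ge m$ and $f_i=1$ for $i<m$. We take $f_m$ to be the average of these vectors over $j$, so the lower bound is immediate.

For the upper bound, we may assume that $w_i=0$ whenever $\bar w_i=0$. The sums below run over $i\ge m$ with $\bar w_i>0$. For such $i$ we have $\bar a_i>0$. Otherwise, replacing $\bar a$ by $(1-u)\bar a+ue_i$ would gain $u^\theta\bar w_i$ and lose only $O(u)$.

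Given $a\in\mathcal A_j$, put $r_i=a_i/\bar a_i$ and $z_i=w_i/\bar w_i$. First-order optimality gives $\sum f_i\bar w_i(r_i-1)\le0$. The weighted arithmetic–geometric mean inequality gives $r^\theta z\le\theta r+(1-2\theta)z+\theta z^2$. Hence
$$
\sum a_i^\theta w_i=\sum f_i\bar w_i\,r_i^\theta z_i\le\sum f_i\bar w_i\{z_i+\theta(z_i-1)^2\}.
$$
Maximizing over $a$ and averaging over $j$ proves (b).

(c) We use the usual repeated-averaging argument for Tsirelson-type norms. We claim that, for all $j\ge0$ and $m_0\ge1$, the function $B_j$ takes arbitrarily small values on finitely supported probability vectors on $(m_0,\infty)$. For $j=0$, uniform vectors suffice.

Assume the claim for $j$, and fix an integer $R$. Choose successively probability vectors $w^{(r)}$ supported on intervals $(m_{r-1},m_r]$, for $r=1,\dots,R$, with $B_j(w^{(r)})^{\theta_{m_{r-1}}}\le1/R$. For $a\in\mathcal A_j$ and $m\ge1$, consider $\sum_{i\ge m}a_i^{\theta_m}w_i^{(r)}$. It vanishes if $m_r<m$. By Jensen's inequality, it is at most $1/R$ if $m\le m_{r-1}$. At most one $r$ remains, and for it the sum is at most 1. Therefore $B_{j+1}(R^{-1}\sum_rw^{(r)})\le2/R$. This proves the claim, and (c) follows from $H_1\le B_J$. ∎

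We collect some facts for the next two proofs. Write $p=p_L$. For $k\in\mathcal K$, let $\Psi(t)=(1-t)^k$ and $\psi=-\Psi'$, so that $\psi(t)\le ke^{-kt/2}$. Then
$$
\sum_{k\in\mathcal K}t\psi(t)\le C,\qquad \sum_{k\in\mathcal K}\frac kJ\le2,\qquad \sum_m\sqrt{m\theta_m}\le\frac1J. \tag{4}
$$

Suppose that $0\le u_1\le u_2\le\dots\le1$, and that $c_j\ge0$ satisfy $c_1+\dots+c_j\le a+u_j$, where $a\ge0$. For every nonincreasing $\varphi\ge0$ and $t\in[0,1]$,
$$
\sum_{j:\,u_j\ge t}\varphi(u_j)c_j\le(a+t)\varphi(t)+\int_t^1\varphi. \tag{5}
$$
Indeed, if $u_j\ge t$ and $y$ lies between the $(j-1)$th and $j$th partial sums, then $\varphi(u_j)\le\varphi(\max\{t,y-a\})$. Integrating over $y\in[0,1+a]$ gives (5).

Summation by parts, Lemma 2(a) and (5) give
$$
0\le F_k-H_1=\sum_{m<p}\Psi(t_m)(H_{m+1}-H_m)\le2U/k. \tag{6}
$$

Finally, let $\bar w$ be a probability vector with partial sums $\bar t_m$, and take $f_m$ from Lemma 2(b). Let $\tilde f_m$ be the coordinatewise maximum of $f_1,\dots,f_m$, and put $d_m=\tilde f_{m+1}-\tilde f_m$ for $m<p$. Coordinatewise, $d_m\ge0$ and $\sum_md_m\le1$.

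For $l<m$, let $w$ be the restriction of $\bar w$ to $\{i:f_{l,i}>f_{m,i}\}$. Then $\langle f_l,w\rangle\le H_l(w)\le H_m(w)\le\langle f_m,w\rangle+\theta_m$. Summing over $l$ and then using Lemma 2(a), we obtain
$$
\langle\tilde f_m-f_m,\bar w\rangle\le m\theta_m,\qquad
s_m:=\sum_{l\le m}\langle d_l,\bar w\rangle\le\frac2J+\bar t_m. \tag{7}
$$

**Proof of Lemma 3.** Fix Euclidean unit vectors $x$ and $h$. Put $w=(x+uh)^2$ and $\bar w=x^2$. Near $u=0$, the smooth function
$$
M_k(u)=\sum_m\phi_m\langle f_m,w\rangle=\langle f_1,w\rangle+\sum_{m<p}\Psi(t_m)\langle f_{m+1}-f_m,w\rangle
$$
lies below $F_k(w)$, with equality at $u=0$. All quantities below are evaluated at $u=0$. With $\delta_m=H_{m+1}(\bar w)-H_m(\bar w)\ge0$,
$$
M_k''=2\sum_m\phi_m\langle f_m,h^2\rangle-4\sum_{m<p}\psi(t_m)t_m'\langle f_{m+1}-f_m,xh\rangle+\sum_{m<p}\{\Psi''(t_m)(t_m')^2-\psi(t_m)t_m''\}\delta_m .
$$
Differentiating $t_mU=U_m$ gives
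$$
|t_m'|\le4\sqrt{t_m},\qquad t_m''\le2\sum_{i\le m}h_i^2+16\sqrt{t_m}.
$$
Also $\Psi''\ge0$, and $\sum_m\phi_mf_{m,i}\ge\sum_{m>i}\phi_m=\Psi(t_i)$. Consequently $M_k''\ge2T_1-16T_2-16T_3$, where
$$
\begin{aligned}
T_1&=\sum_ih_i^2\Big\{\Psi(t_i)-\sum_{i\le m<p}\psi(t_m)\delta_m\Big\},\\
T_2&=\sum_{m<p}\sqrt{t_m}\,\psi(t_m)\delta_m,\\
T_3&=\sum_{m<p}\sqrt{t_m}\,\psi(t_m)\,|\langle f_{m+1}-f_m,xh\rangle| .
\end{aligned}
$$

Since $\int_t^1\psi=\Psi(t)$, inequality (5) gives $T_1\ge-k/J-\sum_ih_i^2t_i\psi(t_i)$. Since $\sqrt t\,\psi(t)\le\sqrt k\,e^{-kt/4}$, it also gives $T_2\le5k^{-1/2}$.

By (7) and Cauchy–Schwarz, $|\langle\tilde f_m-f_m,xh\rangle|\le\sqrt{m\theta_m}$. So replacing $f_{m+1}-f_m$ by $d_m$ changes $T_3$ by at most $2k/J$. By (5) and (7), $\sum_m\psi(t_m)\langle d_m,x^2\rangle\le3$. Cauchy–Schwarz now yields
$$
T_3\le\frac{2k}J+\Big(3\sum_{m<p}t_m\psi(t_m)\langle d_m,h^2\rangle\Big)^{1/2}.
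$$
By (4), the quantities under this square root sum to at most $C$ over $k$. Combining the three bounds gives
$$
\frac1L\sum_{k\in\mathcal K}M_k''\ge-CL^{-1/2}\ge-2\epsilon_L\qquad(L\ge L_0).
$$

Restrict the continuous function $\|x\|_{(L)}^2-\epsilon_L|x|^2$ to any line missing the origin. By homogeneity and the last bound, it is touched from below at every point by a smooth function with nonnegative second derivative there. It is therefore convex on that line, and by continuity it is convex on $\mathbb R^p$. Thus $\|x\|_{(L)}^2$ is convex, even, positive away from 0 and homogeneous of degree two, so its square root is a norm. The bound $3|x|^2$ follows from $F_k\le U$.

Suppose that $|Bx|\le\|x\|_{(L)}\le D|Bx|$. We have $\|e_i\|_{(L)}\ge1$. By (6) and Lemma 2(c), every $x$ with $x^2=w^*$ satisfies $\|x\|_{(L)}^2\le3/L+2\epsilon_L\le5\epsilon_L$. Averaging $|Bx|^2$ over the signs of such $x$ gives
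$$
5\epsilon_L\ge\sum_iw_i^*|Be_i|^2\ge D^{-2}.\qquad ∎
$$

**Proof of Lemma 4.** The case $\Sigma=0$ is trivial, so by homogeneity assume $\operatorname{tr}\Sigma=1$. Put $w=X^2$, $\bar w=\mathrm Ew$ and $s=\|\Sigma\|_F$. Then $\bar w_i\le s$, and (1) gives
$$
\operatorname{Var}w_i\le3\bar w_i^2,\qquad \operatorname{Var}\langle b,w\rangle\le3s^2\quad\text{for }b\in[-1,1]^p. \tag{8}
$$
Coordinates with $\bar w_i=0$ vanish almost surely. Their coefficients can be chosen freely, and we ignore them. We approximate each $F_k$ by a linear form that depends only on $\Sigma$.

If $ks\ge1$, we use $\langle f_1,w\rangle$, whose coefficients are nonnegative. By (6), (8) and Lemma 2(b), the expected absolute error is at most $2/k+3\theta_1\le3/k$. These errors sum to at most $6s$.

Now suppose $ks<1$, and put $\mu=s(ks)^{1/3}$. Note that
$$
k\mu\le1,\qquad ks^2\le\mu,\qquad s^2\sqrt{k/\mu}=\mu .
$$
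On the event $U=0$, set $t_m=\bar t_m$.

*Step 1: linearizing $H_m$.* Let
$$
\tilde F_k=\sum_m\phi_m\langle\tilde f_m,w\rangle=\langle f_1,w\rangle+K,\qquad K=\sum_{m<p}\Psi(t_m)\langle d_m,w\rangle .
$$
The variable $Y_m=|H_m(w)-\langle\tilde f_m,w\rangle|$ is at most $U$. By Lemma 2(b), (7) and (8), $\mathrm EY_m\le4m\theta_m$. Since $\phi_m\le kw_m/U$, on the event $U\ge1/2$ we have
$$
\phi_mY_m\le kw_m\min\{1,2Y_m\}\le kw_m\sqrt{2Y_m}.
$$
The event $U<1/2$ has probability at most $12s^2$, and $|F_k-\tilde F_k|\le1$ on it. Using $\mathrm Ew_m^2\le4s^2$, Cauchy–Schwarz and (4), we get
$$
\mathrm E|F_k-\tilde F_k|\le C(sk/J+\mu). \tag{9}
$$

*Step 2: bracketing $K$.* Recall $s_m$ from (7), with $s_0=0$, and put $R=\lceil s_{p-1}/\mu\rceil$. If $R=0$, then $K=0$ almost surely and we use $\langle f_1,w\rangle$. Otherwise define, for $1\le j\le R$,
$$
h_j=\sum_{m:\,s_m>s_{m-1}}\frac{\operatorname{length}\big((s_{m-1},s_m]\cap((j-1)\mu,j\mu]\big)}{s_m-s_{m-1}}\,d_m .
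$$
Put $c_j=\langle h_j,\bar w\rangle\le\mu$ and $\zeta_j=\langle h_j,w-\bar w\rangle$. Since $h_j\ge0$ and $\sum_jh_j\le1$, inequality (1) gives $\sum_j\mathrm E\zeta_j^2\le3s^2$.

For $0\le j<R$, let $m_j$ be the least $m\ge0$ with $s_m\ge j\mu$, and let $m_R=p$. Write $\tau_j=t_{m_j}$ and $\bar\tau_j=\bar t_{m_j}$. If $d_m$ contributes to $h_j$, then $m_{j-1}\le m\le m_j$. Hence
$$
K^-:=\sum_{j=1}^R\Psi(\tau_j)\langle h_j,w\rangle\ \le\ K\ \le\ K^+:=\sum_{j=1}^R\Psi(\tau_{j-1})\langle h_j,w\rangle .
$$

*Step 3: fluctuations of the weights.* The variable
$$
v_j=U(\tau_j-\bar\tau_j)=\sum_i\{\mathbb I(i\le m_j)-\bar\tau_j\}w_i
$$
is linear in $w$ and centered. We have $\tau_j-\bar\tau_j-v_j=(1-U)(\tau_j-\bar\tau_j)$ and $|\tau_j-\bar\tau_j|\le1$. So (8) gives
$$
\mathrm E(\tau_j-\bar\tau_j)^2\le Cs^2,\qquad \mathrm E|\tau_j-\bar\tau_j-v_j|\le Cs^2 .
$$
Put $y_j=\Psi(\tau_j)-\Psi(\bar\tau_j)$ and $\beta_j=(k^{-1}+\bar\tau_j)^{-1}\ge1/2$. Then
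$$
|y_j|\le C\beta_j|\tau_j-\bar\tau_j|,\qquad |y_j+\psi(\bar\tau_j)(\tau_j-\bar\tau_j)|\le C\beta_j^2(\tau_j-\bar\tau_j)^2 .
$$
When $\beta_j|\tau_j-\bar\tau_j|\le1/2$, this is Taylor's theorem with the bounds $|\Psi^{(r)}(t)|\le C(k^{-1}+t)^{-r}$ for $r=1,2$. Otherwise it follows from $|y_j|\le1$ and $\psi(\bar\tau_j)\le C\beta_j$.

By (7), for $j<R$ we have $j\mu\le2/J+\bar\tau_j$, and so $\beta_j\le3(k^{-1}+j\mu)^{-1}$. Thus $\sum_{j<R}\beta_j^2\le Ck/\mu$. Since $y_R=0$,
$$
\sum_{j\le R}\mathrm Ey_j^2+\sum_{j<R}\mathrm E|y_j+\psi(\bar\tau_j)v_j|\le Cs^2k/\mu. \tag{10}
$$

*Step 4: the linear form.* The $\zeta_j$ are centered, and the decrements of $\Psi(\tau_j)$ sum to 1. By (10) and Cauchy–Schwarz,
$$
\mathrm E(K^+-K^-)\le\mu+\sum_{j=1}^R\mathrm E\{(y_{j-1}-y_j)\zeta_j\}\le C\mu .
$$
Define the linear form
$$
\Lambda(w)=\sum_{j=1}^R\{\Psi(\bar\tau_{j-1})\langle h_j,w\rangle-c_j\psi(\bar\tau_{j-1})v_{j-1}\}.
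$$
Then
$$
K^+-\Lambda=\sum_{j=1}^Ry_{j-1}\zeta_j+\sum_{j=1}^Rc_j\{y_{j-1}+\psi(\bar\tau_{j-1})v_{j-1}\},
$$
so (10) gives $\mathrm E|K^+-\Lambda|\le C\mu$. Together with (9), this yields
$$
\mathrm E|F_k-\langle f_1,w\rangle-\Lambda(w)|\le Cs\{k/J+(ks)^{1/3}\}.
$$
These errors sum to at most $Cs$ over $k\in\mathcal K$ with $ks<1$.

*Step 5: the coefficients.* The coefficient of $w_i$ in $\langle f_1,w\rangle+\Lambda(w)$ is at least
$$
f_{1,i}+\sum_{m<p}\Psi(\bar t_m)d_{m,i}-\sum_{j:\,m_{j-1}\ge i}c_j\psi(\bar\tau_{j-1}).
$$
The first two terms total at least $\Psi(\bar t_i)$. For $i<p$ this holds because $f_{1,i}+\sum_{m\le i}d_{m,i}=\tilde f_{i+1,i}=1$, and for $i=p$ it holds because $\Psi(1)=0$.

Since $c_1+\dots+c_j\le\mu+2/J+\bar\tau_{j-1}$, inequality (5) bounds the last sum by $(\mu+2/J+\bar t_i)\psi(\bar t_i)+\Psi(\bar t_i)$. The coefficient is therefore at least
$$
-(ks)^{4/3}-2k/J-\bar t_i\psi(\bar t_i).
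$$
By (4), these lower bounds sum to at least $-C$.

Average the chosen forms over $k\in\mathcal K$ and add $2\epsilon_LU$. The error is at most $Cs/L$. The coefficients are at least $2\epsilon_L-C/L\ge\epsilon_L$. ∎

**Proof of Theorem 5.** Sign invariance is clear. Since $D_p$ is at least the distance of any block contained in $\mathbb R^p$, Lemma 3 gives $D_p\to\infty$.

As $n\to\infty$, the variable $\xi_1$ converges weakly to $N(0,1)$, and $\mathrm E\xi_1^4\to3$. We can therefore take i.i.d. pairs $(\xi_i,g_i)$ with
$$
\omega_n=\{\mathrm E(\xi_1-g_1)^4\}^{1/4}\to0 .
$$
For large $n$, both $X=\Gamma\xi$ and $G=\Gamma g$ are regular, with covariance $\Sigma=\Gamma\Gamma^\top$. Add zero rows to $\Gamma$ to complete the last block.

Let $Q_j$ be the quadratic form given by Lemma 4 for the $j$th diagonal block $\Sigma_{(j)}$. Put $Q(x)=\sum_jQ_j(x_{(j)})=\langle b,x^2\rangle$ and
$$
v^2=\operatorname{Var}Q(G)=2\sum_{i,l}b_ib_l\Sigma_{il}^2>0 .
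$$
All terms of this sum are nonnegative. Hence $\epsilon_{L_j}\|\Sigma_{(j)}\|_F\le v$, and any sum of some of the $Q_j(G_{(j)})$ has variance at most $v^2$. By Lemma 4,
$$
\mathrm E\big|\|X_{(j)}\|_{(L_j)}^2-Q_j(X_{(j)})\big|\le C\|\Sigma_{(j)}\|_F/L_j\le C4^{-j}v, \tag{11}
$$
and the same holds for $G$.

*Coupling.* Fix $r$. The first $r$ blocks have total variance at most $C_rv$, where $C_r$ depends only on $r$. Also $|\|x\|^2-\|y\|^2|\le3|x-y|(|x|+|y|)$. These blocks therefore contribute at most $6C_r\omega_nv$ to $\mathrm E|\|X\|^2-\|G\|^2|$.

The variables $\xi_i\xi_l-g_ig_l$, for $i\le l$, are centered and uncorrelated, with variances at most $C\omega_n^2$. Thus the values of $\sum_{j>r}Q_j$ at $X$ and $G$ differ by at most $C\omega_nv$ in $L^2$. Apply (11) to the blocks $j>r$, let $n\to\infty$, and then let $r\to\infty$. We obtain
$$
\sup_{p,\Gamma}\ v^{-1}\,\mathrm E\big|\|X\|^2-\|G\|^2\big|\to0. \tag{12}
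$$

*Anti-concentration.* We show that
$$
\kappa(\eta):=\sup_{p,\Gamma,t}\mathrm P\big(|\|G\|^2-t|\le\eta v\big)\to0\qquad\text{as }\eta\to0. \tag{13}
$$
The Carbery–Wright inequality [4] states that $\mathrm P(|T(g)|\le u\{\mathrm ET(g)^2\}^{1/2})\le C\sqrt u$ for every nonzero polynomial $T$ of degree at most two and every $u>0$.

Fix $r$. By (11), there is $\lambda_r>0$ with the following property: if $\Sigma_{ii}\le\lambda_rv$ throughout the first $r$ blocks, then $\mathrm E|\|G\|^2-Q(G)|\le C4^{-r}v$. In this case, the inequalities of Markov and Carbery–Wright bound the probability in (13) by
$$
C2^{-r}+C(\eta+2^{-r})^{1/2}.
$$

Otherwise, $\Sigma_{ii}>\lambda_rv$ for some $i$ in the first $r$ blocks. Write $G=G'+\gamma y$, where $\gamma=G_i/\sqrt{\Sigma_{ii}}$, the vector $y$ is deterministic, and $G'$ is independent of $\gamma$. By Lemma 3, the function
$$
\gamma\mapsto\|G'+\gamma y\|^2-\epsilon_{L_r}\lambda_rv\gamma^2
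$$
is convex. Given $G'$, the event in (13) therefore confines $\gamma$ to at most two intervals, each of length at most $\{2\eta/(\epsilon_{L_r}\lambda_r)\}^{1/2}$.

The two cases give $\limsup_{\eta\to0}\kappa(\eta)\le C2^{-r/2}$ for every $r$, which proves (13). Finally, for every $\eta>0$,
$$
\sup_t\big|\mathrm P(\|X\|^2\le t)-\mathrm P(\|G\|^2\le t)\big|\le\kappa(\eta)+\frac{\mathrm E|\|X\|^2-\|G\|^2|}{\eta v}.
$$
Property (U) follows from (12) and (13). ∎

**Proof of Lemma 6.** Fix $n$ as in (3). Below, $A$ denotes constants that do not depend on $p$ or $\Gamma$. We use the standard facts that $\sigma\le2\ell$, that $\ell(\Gamma B)\le\|B\|_{\rm op}\ell(\Gamma)$, and that $\ell$ and $\sigma$ depend only on $\Gamma\Gamma^\top$.

Under $\nu_0$, we can write $\xi_j=\sqrt{V_j}\,g_j$, where the $V_j\sim(2/n)\mathrm{Bin}(n,1/2)$ are independent of each other and of $g$. They have mean 1 and variance at most 1. Each of the extreme values 0 and 2 has probability $2^{-n}$.

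(a) As $m\to\infty$, the variables $\max_{j\le m}|\xi_j|$ and $\max_{j\le m}|g_j|$, divided by $\sqrt{2\log m}$, tend in probability to $\sqrt2$ and 1. By (3), there is thus an $m$ for which none of the spaces has a subspace 1.1-isomorphic to $\ell_\infty^m$.

The Maurey–Pisier theorem [14], in its local form, says that every such space satisfies
$$
\mathrm E\Big\|\sum_{j\le r}g_jy_j\Big\|\ge A^{-1}r^{1/q}\min_j\|y_j\|\qquad\text{for all }r\text{ and }y_1,\dots,y_r,
$$
with $A,q\ge2$ depending only on $m$. Take a maximal orthonormal family $v_1,\dots,v_r$ with $\|\Gamma v_j\|>\delta\ell(\Gamma)$, and let $P$ project onto its span. The inequality gives $r\le(A/\delta)^q$, and maximality gives the bound on $\sigma(\Gamma(I-P))$.

(b) *Step 1: reweighting columns.* Let $\Gamma$ have $N$ columns, and let $\mathcal J\subset\{1,\dots,N\}$. Let $W$ be diagonal, with entries $V_j$ on $\mathcal J$ and 1 elsewhere, and put $\Gamma'=\Gamma W^{1/2}$. We claim that
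$$
\mathrm E\{\ell(\Gamma')-\ell(\Gamma)\}^2\le A\sigma(\Gamma)^2. \tag{14}
$$
Replace each column $x_j$ with $j\notin\mathcal J$ by $m$ copies of $x_j/\sqrt m$, and let $m\to\infty$. By the central limit theorem, the Kolmogorov distance between $\|\Gamma'g\|$ and $\|\Gamma g\|$ is at most the supremum in (3).

The function $d\mapsto\ell(\Gamma\operatorname{diag}d)$ is convex and $\sigma(\Gamma)$-Lipschitz. A convex 1-Lipschitz function of independent $[0,1]$-valued variables has variance at most 1, and so does a 1-Lipschitz function of $g$ [2, Chapter 3]. Hence
$$
\operatorname{Var}\ell(\Gamma')\le2\sigma(\Gamma)^2,\qquad \operatorname{Var}\|\Gamma'g\|\le4\sigma(\Gamma)^2,\qquad \operatorname{Var}\|\Gamma g\|\le\sigma(\Gamma)^2 .
$$
Chebyshev's inequality at the midpoint of the two means, together with (3), gives $|\mathrm E\ell(\Gamma')-\ell(\Gamma)|\le A\sigma(\Gamma)$. This proves (14).

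*Step 2: removing a fraction of the columns.* By (a), there is $P$ of rank at most $N^{1/4}$ with $\sigma(\Gamma(I-P))\le AN^{-1/(4q)}\ell(\Gamma)$. Take
$$
\mathcal J=\{j:\ P_{jj}\le4N^{-3/4},\ \|x_j\|^2\le4\rho(\Gamma)^2/N\}.
$$
Then $|\mathcal J|\ge N/2$, and
$$
\mathrm E\|P(W-I)P\|_F^2\le\sum_{j\in\mathcal J}P_{jj}^2\le4N^{-1/2},\qquad \operatorname{Var}\{\rho(\Gamma')^2\}\le4\rho(\Gamma)^4/N .
$$
Moreover,
$$
\sigma(\Gamma')\le\sigma(\Gamma)\|PWP\|_{\rm op}^{1/2}+\sqrt2\,\sigma(\Gamma(I-P)).
$$
Put $\eta_N=AN^{-1/(4q)}$, with $A$ large enough. Apply Chebyshev's inequality to these bounds, to (14), and to the number of zero entries of $W$. For $N\ge N_*$, where $N_*$ is a large constant, some realization $\Gamma'$ has at most $(1-2^{-n-2})N$ nonzero columns and satisfies
$$
|\rho(\Gamma')-\rho(\Gamma)|\le\eta_N\rho(\Gamma),\qquad
\sigma(\Gamma')\le\sigma(\Gamma)+\eta_N\ell(\Gamma),\qquad
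|\ell(\Gamma')-\ell(\Gamma)|\le A\sigma(\Gamma).
$$

*Step 3: iteration.* Delete the zero columns and repeat until fewer than $N_*$ columns remain. This gives $\Gamma=\Gamma_0,\dots,\Gamma_M$, with $N_0,\dots,N_M$ columns and $M\le A\log2N$.

The $N_i$ decrease at least geometrically. So $\sum_{i<M}(M-i)\eta_{N_i}$ can be made arbitrarily small by increasing $N_*$. We may thus assume that $\rho(\Gamma_M)$ is within a factor 2 of $\rho(\Gamma)$. With $\ell^*=\max_i\ell(\Gamma_i)$, we may also assume that
$$
\max_i|\ell(\Gamma_i)-\ell(\Gamma)|\le A\sum_{i<M}\sigma(\Gamma_i)\le AM\sigma(\Gamma)+\ell^*/4 .
$$
It follows that $|\ell(\Gamma_M)-\ell(\Gamma)|\le\ell(\Gamma)/3+2AM\sigma(\Gamma)$. The triangle inequality and $\sigma\le2\ell$ show that $\ell(\Gamma_M)$ and $\rho(\Gamma_M)$ are within a factor $2\sqrt{N_*}$ of each other. This proves (b) with $N$ in place of $R$.

Finally, we use a reduction from [9]. If $\Gamma$ has rank at most $R$, the pairs $(x_jx_j^\top,\|x_j\|^2)$ span a space of dimension at most $R^2+1$. By Carathéodory's theorem for cones, we can rescale the columns so that at most $R^2+1$ are nonzero, while $\Gamma\Gamma^\top$ and $\rho(\Gamma)$ are unchanged. This proves (b). ∎

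**Proof of Theorem 7.** (a) Let $T(R)$ and $K(R)$ be the least constants such that $\ell\le T(R)\rho$ and $\rho\le K(R)\ell$ for all $p$ and all matrices of rank at most $R$. They are finite by the reduction just used.

We first show that, for every orthogonal projection $P$ of rank at most $r$,
$$
\ell(\Gamma P)\le T(r^2+2)\rho(\Gamma). \tag{15}
$$
Write $P=BB^\top$ with $B^\top B=I$. Choose a linear functional $\Lambda$ that lies below the seminorm $w\mapsto\ell(\Gamma\operatorname{diag}(w)B)$ and equals it at $\mathbf 1=(1,\dots,1)$. By Carathéodory's theorem, there is $W=\operatorname{diag}(w)\ge0$, with at most $r^2+2$ nonzero entries, such that
$$
B^\top WB=I,\qquad \Lambda(w)=\Lambda(\mathbf 1),\qquad \rho(\Gamma W^{1/2})=\rho(\Gamma).
$$
Then $\ell(\Gamma P)=\Lambda(w)\le\ell(\Gamma WB)\le\ell(\Gamma W^{1/2})$, which proves (15).

Let $\Gamma$ have rank at most $R$. Apply Lemma 6(a) with $\delta=(2A\log2R)^{-1}$. It gives $P$ of rank at most $r=\lceil(2A^2\log2R)^q\rceil$. For $\Gamma''=\Gamma(I-P)$, Lemma 6(b) gives
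$$
\ell(\Gamma'')\le A\rho(\Gamma'')+\ell(\Gamma)/2,\qquad \rho(\Gamma'')\le(A+1)\ell(\Gamma).
$$
We also have $\rho(\Gamma P)\le K(r)\ell(\Gamma P)$ and $\rho(\Gamma'')\le\rho(\Gamma)+\rho(\Gamma P)$. With (15) and the triangle inequality, these bounds yield
$$
K(R)\le K(r)+A+1,\qquad T(R)\le A'K(r)\,T(r^2+2)
$$
for a constant $A'$.

For large $R$, two applications of the map $R\mapsto r^2+2$ give a number below $\log R$. Starting from $p$, a bounded value is therefore reached after $O(\log^*p)$ applications. Hence $K(p)=O(\log^*p)$ and $\log T(p)=O((\log^*p)^2)$.

We conclude as in [11], using Kwapień's theorem [13]. It states that $D_p\le ab$ whenever $b^{-2}\rho(\Gamma)^2\le\mathrm E\|\Gamma g\|^2\le a^2\rho(\Gamma)^2$ for all $\Gamma$. Since $\ell^2\le\mathrm E\|\Gamma g\|^2\le\ell^2+\sigma^2\le5\ell^2$, we get $D_p\le\sqrt5\,T(p)K(p)$.

(b) Let $\Pi$ project orthogonally onto $E=\{x:\sum_ix_i=0\}$. For a uniformly random permutation $\pi$ and $x\in E$,
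$$
\mathrm E\{(\pi x)(\pi x)^\top\}=\frac{|x|^2}{p-1}\Pi. \tag{16}
$$
Choose $y$ of dual norm one with $|\Pi y|=\sigma(\Pi)$. If $P$ is an orthogonal projection of rank at most $(p-1)/2$, then (16) provides $\pi$ with $|(I-P)\Pi\pi y|^2\ge\sigma(\Pi)^2/2$. The dual norm is also permutation invariant, so $\sigma(\Pi(I-P))\ge\sigma(\Pi)/\sqrt2$. Lemma 6(a) now gives $\sigma(\Pi)/\ell(\Pi)=O(p^{-1/q})$.

For nonzero $x\in E$, let $\Gamma$ have the $p!$ columns $\pi x/\sqrt{p!}$. Then $\rho(\Gamma)=\|x\|$. By (16),
$$
\ell(\Gamma)=\frac{\ell(\Pi)}{\sqrt{p-1}}\,|x|,\qquad \frac{\sigma(\Gamma)}{\ell(\Gamma)}=O(p^{-1/q}).
$$
For large $p$, Lemma 6(b) with $R=p$ shows that $\|x\|$ and $\ell(\Gamma)$ are within a constant factor of each other. So the norm is uniformly equivalent to a Euclidean norm on $E$.

Finally, $I-\Pi$ is an average of permutations, and hence
$$
\|x\|\le\|\Pi x\|+\|(I-\Pi)x\|\le3\|x\| .
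$$
Since $I-\Pi$ has rank one, $D_p$ is bounded. ∎

**Proof of Corollary 8.** Under the null hypothesis, $S_{n,p}=\|\Gamma\xi\|^2$, where the coordinates of $\xi$ are i.i.d. weighted sums $\sum_ic_iz_i$ of variables with distribution $\nu$. The weights satisfy $\sum_ic_i^2=1$ and $\max_i|c_i|\le\min(n_1,n_2)^{-1/2}$.

(a) These sums converge weakly to $N(0,1)$, and their fourth moments converge to 3. The proof of Theorem 5 therefore applies unchanged. Since $\|\Gamma g\|$ has a continuous distribution, the size tends to $\alpha$ uniformly.

(b) For $n_1=n_2$ and the symmetric distribution $\nu_0$, the vector $\xi$ has the law of Section 2.1. By Theorem 7, $\sup_p\Delta_{n,p}(\nu_0)=1$. We may assume that $\eta<\min(\alpha,1-\alpha)$. There are $p$, $\Gamma$ and $t$ for which one of $\mathrm P(S_{n,p}\le t)$ and $\mathrm P(\|\Gamma g\|^2\le t)$ exceeds $1-\eta$ and the other is below $\eta$. If the Gaussian probability is the larger one, the critical value is at most $t$, and the size exceeds $1-\eta$. Otherwise the critical value exceeds $t$, and the size is below $\eta$. ∎
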